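\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\begin{document}

\title{A Converse to the Finite de Finetti Theorem\\ from Independent Copies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A converse to the finite de Finetti theorem is established.
Take independent copies of an exchangeable binary vector of length $k\geq 2$,
and regard them as one exchangeable vector of length $k$ on a product alphabet.
Let $n>k$. If the relative entropy distance of this vector from the mixtures of
i.i.d.\ laws stays below $(ck/n)^{\lfloor k/2\rfloor}$, however many copies are
taken, then the original vector extends to an exchangeable vector of length $n$.
This threshold is optimal up to the value of the absolute constant $c$.
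When arbitrary finite alphabets are allowed, the optimal threshold is exactly
minus the logarithm of the Tur\'an density of the complete $k$-uniform
hypergraph on $n$ vertices. For fixed $k$ it is then of order $n^{-(k-1)}$.
\end{abstract}

\section{Introduction}

Let $A$ be a finite set. A probability mass function (p.m.f.) $Q$ on $A^k$ is
{\em exchangeable} if permuting the coordinates leaves it unchanged. It is
{\em $n$-extendible} if it is the law of the first $k$ coordinates of an
exchangeable vector of length $n$. By de Finetti's theorem~\cite{definetti},
the p.m.f.s that are $n$-extendible for every $n$ are the mixtures
$M_{k,\mu}=\int P^k\,d\mu(P)$ of independent and identically distributed
(i.i.d.) laws, where $\mu$ is a probability measure on the p.m.f.s $P$ on $A$.

The finite forms of the theorem say that an $n$-extendible $Q$ is close to such
a mixture. In total variation they are due to Diaconis~\cite{diaconis} and
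Diaconis and Freedman~\cite{DF}. In relative entropy the error is,
$$\Delta(Q):=\inf_\mu D(Q\|M_{k,\mu}),$$
where $D(Q\|M)=\sum_xQ(x)\log[Q(x)/M(x)]$ and logarithms are natural.
Gavalakis and Kontoyiannis~\cite{GK} showed by an information-theoretic argument
that $\Delta(Q)\leq 5k^2(\log n)/(n-k)$ for binary $n$-extendible $Q$. This was
improved in~\cite{BGK}, and the optimal order $k^2/n^2$, for a fixed alphabet and
$k\leq n/2$, was derived in~\cite{JGK} from a bound of Stam~\cite{stam}.
On every alphabet, an $n$-extendible $Q$ satisfies~\cite{SAY,GJK},
\begin{equation}
\label{eq:direct}
\Delta(Q)\leq\log\frac{n^k}{(n)_k},
\end{equation}
where $(x)_k=x(x-1)\cdots(x-k+1)$.

This note asks whether the implication can be reversed:
{\em Does a small error force a long extension?}
Taken literally, it does not. For $k\geq 3$, let $Q'$ be uniform on the binary
strings of length $k$ with a single 0, let $\delta_0$ be the point mass at the
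all-zero string, and put $Q=(1-\epsilon)\delta_0+\epsilon Q'$ with $0<\epsilon<1$.
By convexity and~(\ref{eq:direct}) with $n=k$, we have $\Delta(Q)\leq\epsilon k$.
But $Q$ is not even $(k+1)$-extendible. Deleting a symbol from a nonconstant
string can leave either of two consecutive numbers of 1s, so an extension could
charge only constant strings.

The obstruction here lies on a rare event, which suggests repeating the experiment.
Form an $r\times k$ array with independent rows of law $Q$, and write
$Q^{\otimes r}$ for the joint law of its $k$ columns. This is an exchangeable
p.m.f.\ on $(A^r)^k$, and it is $n$-extendible if and only if $Q$ is.
The mixtures that define $\Delta(Q^{\otimes r})$ are over all p.m.f.s on $A^r$.
Deleting a row maps mixtures to mixtures, so $\Delta(Q^{\otimes r})$ is
nondecreasing in $r$, and we define,
$$\Delta_\infty(Q):=\lim_{r\to\infty}\Delta(Q^{\otimes r})
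=\sup_r\Delta(Q^{\otimes r}).$$
No normalisation by $r$ is needed. Since~(\ref{eq:direct}) does not involve the
alphabet, it holds for $\Delta_\infty(Q)$ as well. In this form, the finite
de Finetti theorem does have a converse.

\medskip
\noindent
{\bf Theorem 1.}
{\em Let $n>k\geq 2$ and $s=\lfloor k/2\rfloor$. If an exchangeable p.m.f.\ $Q$
on $\{0,1\}^k$ satisfies,
\begin{equation}
\label{eq:converse}
\Delta_\infty(Q)\leq\log\bigg(1+\binom{5n}{s}^{-1}\bigg),
\end{equation}
then $Q$ is $n$-extendible. Moreover, there is an exchangeable p.m.f.\ $Q$ on
$\{0,1\}^k$ which is not $n$-extendible and has:}
\begin{equation}
\label{eq:sharp}
\Delta_\infty(Q)\leq k2^{k+1}\binom{n}{s}^{-1}.
\end{equation}

Since $(n/s)^s\leq\binom ns\leq(en/s)^s$, the optimal binary threshold lies between
$(\frac{k}{82n})^s$ and $(\frac{24k}{n})^s$, for all $n>k\geq 2$.
For fixed $k$ its order is $n^{-\lfloor k/2\rfloor}$. The order $1/n$ suggested
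by~(\ref{eq:direct}) is therefore correct for two or three bits, and wrong for
four or more.

On unrestricted alphabets the threshold can be identified exactly.
A {\em $k$-graph} $G=(V,E)$ is a finite set $V$ of vertices with a family $E$ of
$k$-element subsets, called edges. Let $K_n$ be the complete $k$-graph on $n$
vertices. Its {\em Tur\'an density} $t_k(n)$ is the limit, as $N\to\infty$, of the
largest value of $|E|/\binom Nk$ among $k$-graphs on $N$ vertices that contain no
copy of $K_n$.

\medskip
\noindent
{\bf Theorem 2.}
{\em Let $n>k\geq 2$. Then,
\begin{equation}
\label{eq:turan}
\inf_Q\Delta_\infty(Q)=\log\frac{1}{t_k(n)},
\end{equation}
where the infimum is over all finite alphabets $A$ and all exchangeable p.m.f.s
$Q$ on $A^k$ that are not $n$-extendible.}

\medskip

Thus, finding the best alphabet-free converse is equivalent to Tur\'an's
hypergraph problem. The bounds of Sidorenko and de Caen (see~\cite{decaen,keevash}),
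$$1-\Big(\frac{k-1}{n-1}\Big)^{k-1}\leq t_k(n)\leq 1-\binom{n-1}{k-1}^{-1},$$
show that~(\ref{eq:turan}) is of order $n^{-(k-1)}$ for fixed $k$.
The case $k=2$ comes down to Tur\'an's theorem for graphs, and our interest is in
longer vectors. For $k\geq 4$, the direct bound~(\ref{eq:direct}), the binary
converse and the general converse have three different exponents:
$1$, $\lfloor k/2\rfloor$ and $k-1$.

Both proofs begin by expressing $\Delta_\infty(Q)$ in terms of the $k$-graphs that
carry random variables with law $Q$ on every edge. For Theorem~1, a dense
$k$-graph of this kind gives correlation inequalities between blocks of
coordinates, and these are shown to suffice for an exact extension.
For Theorem~2, we encode an arbitrary $k$-graph in a single exchangeable law.

Several earlier works are close to this one. Jayram and Vondr\'ak~\cite{JV}
studied bivariate laws that can be realised on every edge of a graph and proved
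de Finetti theorems for them; we borrow their terminology. The generalised
Plotkin bounds of~\cite{WBBJ,ZBJ} show that a code in which all $k$-tuples of
words have joint type near $Q$ has bounded size, unless $Q$ is a mixture of
i.i.d.\ laws. This is a qualitative precursor of our lower bounds.
Chao and Yu~\cite{CY} characterised hypergraph Lagrangians through the entropy of
a random edge. Exact criteria for extendibility, by duality and by a discrete
moment problem, appear in~\cite{KY} and~\cite{LST}. We know of no earlier
determination of the thresholds in Theorems~1 and~2 for $k\geq 3$.

\section{Proof of the binary converse}

We begin with some definitions. Write $X_i^j=(X_i,\ldots,X_j)$ and
$[N]=\{1,\ldots,N\}$, let $\|P-Q\|=\sum_x|P(x)-Q(x)|$, and let $h$ be the binary
entropy function.

A $k$-graph $G=(V,E)$ {\em realises} an exchangeable p.m.f.\ $Q$ on $A^k$ if there
are jointly distributed random variables $(X_v)_{v\in V}$ such that
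$(X_v)_{v\in e}$ has law $Q$ for every $e\in E$. The order within $e$ is immaterial.
Subgraphs of $G$ then realise $Q$ too. Applying a random permutation to the
vertices shows that $K_n$ realises $Q$ if and only if $Q$ is $n$-extendible.

The {\em Lagrangian} of $G$ is the largest probability that $k$ i.i.d.\ vertices
form an edge,
$$\lambda(G)=\max_w\;k!\sum_{e\in E}\prod_{v\in e}w(v),$$
where $w$ ranges over the p.m.f.s on $V$. Call $G$ {\em covering} if it has an
edge and any two of its vertices lie in a common edge. We will use two standard
facts~\cite{MS,FR}.
\begin{itemize}
\item[(a)] Every $k$-graph with an edge has a covering subgraph with the same
Lagrangian.
\item[(b)] A $k$-graph on $t$ vertices has $\lambda(G)\leq(t)_k/t^k$, with equality
for $K_t$.
\end{itemize}
For (a), take the subgraph induced on the support of an optimal $w$ with smallest
support. If two of its vertices shared no edge, the objective would be affine in
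the mass moved between them, and one of them could be emptied without loss.
Fact (b) is Maclaurin's inequality.

Finally, put,
$$\pi(Q)=\sup\{\lambda(G)\,:\,G\mbox{ realises }Q\}.$$
A single edge realises $Q$, so $\pi(Q)\geq k!/k^k\geq e^{-k}$.
The first two lemmas hold on every finite alphabet.

\medskip
\noindent
{\bf Lemma 1.}
For every exchangeable p.m.f.\ $Q$ on $A^k$:
$$\Delta_\infty(Q)=\log\frac{1}{\pi(Q)}.$$

\noindent
{\sc Proof.}
The upper bound adapts the proof of~(\ref{eq:direct}) in~\cite{SAY,GJK}.
Suppose $G$ realises $Q$, and let $w$ attain $\lambda(G)$. Stacking $r$ independent
realisations gives a realisation $(X_v)$ of $Q^{\otimes r}$ on $G$. Let $\mu$ be
the law of the random p.m.f.\ $\sum_vw(v)\delta_{X_v}$. Then $M_{k,\mu}$ is the
law of $(X_{V_1},\ldots,X_{V_k})$, where the $V_i$ are i.i.d.\ with law $w$ and
independent of $(X_v)$. Restricting to the event that the $V_i$ form an edge gives,
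\begin{equation}
\label{eq:dominate}
M_{k,\mu}\geq\lambda(G)\,Q^{\otimes r}.
\end{equation}
Hence $\Delta_\infty(Q)\leq\log[1/\pi(Q)]$.

For the lower bound, fix $N\geq k$. There are finitely many $k$-graphs on $[N]$,
and the set of p.m.f.s on $A^N$ is compact. So there is an $\epsilon>0$ with the
following property: If a $k$-graph on $[N]$ carries random variables whose law on
every edge is within distance $\epsilon$ of $Q$, then it realises $Q$.

Let $T$ be the set of $r\times k$ arrays for which the empirical distribution of
the rows is within $\epsilon$ of $Q$. This set is invariant under permutations of
the columns, and $q_r:=Q^{\otimes r}(T)\to 1$ by the law of large numbers.
Given any columns $z_1,\ldots,z_N\in A^r$, consider the $k$-graph on $[N]$ whose
edges are the sets $e$ with $(z_i)_{i\in e}\in T$. Reading off a uniformly chosen
row shows, by the choice of $\epsilon$, that it realises $Q$. Taking uniform
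weights, it has at most $\pi(Q)N^k/k!$ edges. If the $z_i$ are i.i.d.\ with any
law $P$, the expected number of edges is $\binom NkP^k(T)$. Therefore, for every
$\mu$,
\begin{equation}
\label{eq:test}
M_{k,\mu}(T)\leq\pi(Q)\frac{N^k}{(N)_k}.
\end{equation}
The data processing inequality, applied to the indicator of $T$, now gives,
$$\Delta(Q^{\otimes r})\geq q_r\log\frac{(N)_k}{\pi(Q)N^k}-h(q_r).$$
Let $r\to\infty$ and then $N\to\infty$.
\qed

The next lemma limits the negative correlation between two blocks of coordinates,
which are allowed to overlap.

\medskip
\noindent
{\bf Lemma 2.}
Let $X_1^k$ have an exchangeable law $Q$ on $A^k$, and put $\rho=1/\pi(Q)-1$.
For $a\geq0$ and $j\geq 1$ with $a+2j\leq k$, write $Z=X_1^a$, $Y=X_{a+1}^{a+j}$
and $Y'=X_{a+j+1}^{a+2j}$. Then, for every real function $g$:
$$\EE[g(Z,Y)g(Z,Y')]\geq-\rho\,\EE[g(Z,Y)^2].$$

\noindent
{\sc Proof.}
Let $(X_v)_{v\in V}$ realise $Q$ on a $k$-graph $G$ with at least one edge, and let
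$w$ attain $\lambda(G)$. Call $(C,B,B')\in V^a\times V^j\times V^j$ {\em good} if
its entries are distinct and lie in a common edge. With i.i.d.\ entries of law $w$,
this has probability at least $\lambda(G)$. Fix a value of $C$ for which the
conditional probability is at least $\lambda(G)$, and join $B,B'\in V^j$ when
$(C,B,B')$ is good.

The resulting 2-graph has Lagrangian at least $\lambda(G)$. By (a) and (b) it
contains a clique $B_1,\ldots,B_t$ with $1-1/t\geq\lambda(G)$, that is,
$1/(t-1)\leq1/\lambda(G)-1$. Also,
$$0\leq\EE\bigg[\Big(\sum_{i=1}^tg(X_C,X_{B_i})\Big)^2\bigg]
=t\,\EE[g(Z,Y)^2]+t(t-1)\,\EE[g(Z,Y)g(Z,Y')].$$
This proves the bound with $1/\lambda(G)-1$ in place of $\rho$.
Now let $\lambda(G)$ approach $\pi(Q)$.
\qed

Lemma~2 controls squares. Extendibility, on the other hand, involves polynomials
that are nonnegative only at the integers, and these need not be built from
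squares. The gap between the two notions of positivity was studied, for a
different purpose, in~\cite{PYY}. We close it by subsampling, at the cost of a
factor of 5 in the length, whatever the degree.
For binary variables $x_1,x_2,\ldots$ and a finite index set $W$, write
$S_W=\sum_{i\in W}x_i$.

\medskip
\noindent
{\bf Lemma 3.}
Let $\nu\geq 1$ and $|W|=m\geq5\nu$. Suppose the polynomial $\Psi$ is nonnegative
on $\{0,1,\ldots,\nu\}$, and that all of its roots are simple and belong to
$\{1,\ldots,\nu-1\}$. Then,
\begin{equation}
\label{eq:average}
\binom m\nu^{-1}\sum_{U\subset W:\,|U|=\nu}\Psi(S_U)=\widetilde\Psi(S_W),
\end{equation}
where $\widetilde\Psi$ is a polynomial of the same degree as $\Psi$ that is
nonnegative on the real interval $[0,m]$.

\medskip
\noindent
{\sc Proof.}
For $i\leq\nu$, the average of $(S_U)_i$ is $(S_W)_i(\nu)_i/(m)_i$, so
(\ref{eq:average}) holds for a polynomial $\widetilde\Psi$ of the same degree as
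$\Psi$. For all real $x$,
\begin{equation}
\label{eq:hyper}
\binom m\nu\widetilde\Psi(x)=\sum_{i=0}^\nu\Psi(i)\binom xi\binom{m-x}{\nu-i},
\end{equation}
because both sides are polynomials of degree at most $\nu$ that agree at
$0,1,\ldots,m$. If $\nu\leq x\leq m-\nu$, every term is nonnegative.
The hypotheses are unchanged on replacing $\Psi$ by $\Psi(\nu-\cdot)$, which
replaces $\widetilde\Psi$ by $\widetilde\Psi(m-\cdot)$. So it remains to consider
$0\leq x<\nu$. We bound the three factors in~(\ref{eq:hyper}) in turn.

The numbers $c_i=\binom{m-x}{\nu-i}$ are positive, and for $i<\nu$,
$$\frac{c_{i+1}}{c_i}=\frac{\nu-i}{m-x-\nu+i+1}\leq\frac13.$$
Next, $\binom xi\geq-1$. Indeed, it is nonnegative when $i\leq x+1$, and otherwise
$|(x)_i|\leq u!\,(i-u)!\leq i!$ with $u=\lceil x\rceil$.
Lastly, the roots $z$ of $\Psi$ are distinct positive integers, and $|1-i/z|>1$
exactly when $z<i/2$. Hence, for $1\leq i\leq\nu$,
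$$0\leq\frac{\Psi(i)}{\Psi(0)}=\prod_{z:\,\Psi(z)=0}\Big|1-\frac iz\Big|
\leq\prod_{1\leq z<i/2}\frac{i-z}{z}=\binom{i-1}{\lceil i/2\rceil-1}\leq2^{i-1}.$$
The right-hand side of~(\ref{eq:hyper}) is therefore at least
$\Psi(0)c_0\big(1-\sum_{i\geq1}2^{i-1}3^{-i}\big)=0$.
\qed

\noindent
{\sc Proof of Theorem 1.}
Assume~(\ref{eq:converse}), let $X_1^k$ have law $Q$, and put $m=5n$.
By Lemma~1, the constant in Lemma~2 satisfies $\rho\binom ms\leq1$.

Define a linear functional $L$ on the multilinear polynomials of degree at most
$k$ in the binary variables $x_1,x_2,\ldots$ by,
$$L\Big(\prod_{i\in I}x_i\Big)=\PP(X_1=\cdots=X_{|I|}=1),\qquad|I|\leq k.$$
Products are always reduced using $x_i^2=x_i$. The functional $L$ is invariant
under permutations of the variables, and on functions of at most $k$ variables it
is the expectation under $Q$. We show that, on $x_1,\ldots,x_n$, it is given by a
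probability distribution.

\smallskip
\noindent
{\em Step 1: Squares.}
Let $C,W$ be disjoint finite index sets, and let $F$ be the indicator that
$(x_i)_{i\in C}$ takes a specified value. Let $g$ be a polynomial of degree at most
$j$, where $|C|+2j\leq k$ and $j\leq|W|\leq m$. We claim that,
\begin{equation}
\label{eq:square}
L\big(Fg(S_W)^2\big)\geq0.
\end{equation}
Let $B$ range over the $j$-element subsets of $W$. Their number $J$ is at most
$\binom ms$, since $j\leq s\leq m/2$. The identities
$\sum_B\binom{S_B}{i}=\binom{|W|-i}{j-i}\binom{S_W}{i}$, $0\leq i\leq j$, show that
$g(S_W)=\sum_B\gamma(S_B)$ for some function $\gamma$.
The number $\beta=L(F\gamma(S_B)^2)$ is nonnegative and does not depend on $B$.
For $B\neq B'$, apply Lemma~2 to the function $F\gamma$, with $Z$, $Y$ and $Y'$
the variables indexed by $C\cup(B\cap B')$, $B\setminus B'$ and $B'\setminus B$.
As $F^2=F$, this gives $L(F\gamma(S_B)\gamma(S_{B'}))\geq-\rho\beta$. Summing over
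all pairs,
$$L\big(Fg(S_W)^2\big)\geq J\beta\,[1-\rho(J-1)]\geq0.$$

\noindent
{\em Step 2: Nonnegative polynomials.}
We claim that $L(\Phi(S_{[n]}))\geq0$ whenever $\Phi$ has degree at most $k$ and is
nonnegative on $\{0,\ldots,n\}$. These $\Phi$ form a pointed polyhedral cone in a
space of dimension $k+1$, so we may assume that $\Phi$ spans an extreme ray.
Then $k$ of the constraints are tight, that is, $\Phi$ has $k$ distinct roots in
$\{0,\ldots,n\}$.

Let $a$ be the smallest and $n-b$ the largest element of $\{0,\ldots,n\}$ that is
not a root, and put $\nu=n-a-b\geq n-k\geq1$. Then,
$$\Phi(x)=(x)_a\,(n-x)_b\,\Psi(x-a),$$
where $\Psi$ satisfies the hypotheses of Lemma~3. It is positive at $0$ and at
$\nu$, and all its roots are simple and lie in between. So its degree $k-a-b$ is
an even number $2j$.

The product $(S_{[n]})_a(n-S_{[n]})_b$ is a sum of $(n)_{a+b}$ indicators, each
requiring $a$ specified variables to equal 1 and $b$ others to equal 0. Let $F$ be
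one of them, let $C$ index its $a+b$ variables, and let $W$ be a set of $m$ indices
disjoint from $C$. By the permutation invariance of $L$ and~(\ref{eq:average}),
$$L\big(\Phi(S_{[n]})\big)=(n)_{a+b}\,L\big(F\Psi(S_{[n]\setminus C})\big)
=(n)_{a+b}\,L\big(F\widetilde\Psi(S_W)\big).$$
By Luk\'acs' theorem~\cite[Theorem~1.21.1]{szego}, a polynomial of degree $2j$ that
is nonnegative on $[0,m]$ can be written as $g_0(x)^2+x(m-x)g_1(x)^2$, with
$\deg g_0\leq j$ and $\deg g_1\leq j-1$ (and $g_1=0$ if $j=0$).
By Lemma~3 this applies to $\widetilde\Psi$, so that,
$$F\widetilde\Psi(S_W)=Fg_0(S_W)^2
+\sum_{u,v\in W:\,u\neq v}Fx_u(1-x_v)\,g_1\big(1+S_{W\setminus\{u,v\}}\big)^2.$$
Every term on the right is of the form treated in~(\ref{eq:square}), and the claim
follows.

\smallskip
\noindent
{\em Step 3: The extension.}
By Step~2 and Farkas' lemma, there are $p_0,\ldots,p_n\geq0$ such that
$L(\Phi(S_{[n]}))=\sum_\ell p_\ell\Phi(\ell)$ for every $\Phi$ of degree at most $k$.
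Taking $\Phi=1$ shows that they sum to~1. Choose $\ell$ with probability $p_\ell$,
and then a uniformly random string of length $n$ with $\ell$ 1s. The result is
exchangeable, and for $i\leq k$ its first $i$ coordinates all equal 1 with
probability,
$$\sum_{\ell=0}^np_\ell\frac{(\ell)_i}{(n)_i}=\frac{L\big((S_{[n]})_i\big)}{(n)_i}
=\PP(X_1=\cdots=X_i=1).$$
These numbers determine an exchangeable law on $\{0,1\}^k$, so $Q$ is $n$-extendible.

\smallskip
\noindent
{\em Step 4: Optimality.}
For $d\geq k$, consider the exchangeable p.m.f.,
$$R_d(x)=\frac{2^{d-k}-\delta_0(x)}{2^d-1},\qquad x\in\{0,1\}^k.$$
Let $G$ be the $k$-graph whose vertices are the nonzero vectors of
$\mathbb{F}_2^d$ and whose edges are the linearly independent $k$-sets; such
hypergraphs were used for Tur\'an problems in~\cite{EIL}. If $\theta$ is a
uniformly random nonzero vector, the variables $X_v=\langle v,\theta\rangle$
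realise $R_d$ on $G$. Taking uniform weights,
\begin{equation}
\label{eq:linear}
\pi(R_d)\geq\prod_{i=1}^{k-1}\frac{2^d-2^i}{2^d-1}
\geq1-\sum_{i=1}^{k-1}2^{i-d}\geq1-2^{k-d}.
\end{equation}
To bound the length of an extension we argue as in Rao's bound for orthogonal
arrays~\cite{rao}. Suppose $X_1^n$ is an exchangeable extension of $R_d$, and for
each $s$-element set $B\subset[n]$ let $\xi_B=\prod_{i\in B}(-1)^{X_i}$.
For $B\neq B'$, the product $\xi_B\xi_{B'}$ involves between $1$ and $k$
coordinates, so its mean is $-1/(2^d-1)$. Then
$\EE[(\sum_B\xi_B)^2]\geq0$ forces $\binom ns\leq2^d$.

If $\binom ns>2^{k+1}$, take the largest $d$ with $2^d<\binom ns$. Then $d\geq k+1$
and $R_d$ is not $n$-extendible. By Lemma~1 and~(\ref{eq:linear}),
$$\Delta_\infty(R_d)\leq-\log(1-2^{k-d})\leq2^{k+1-d}\leq2^{k+2}\binom ns^{-1},$$
which implies~(\ref{eq:sharp}). If $\binom ns\leq2^{k+1}$, then~(\ref{eq:sharp})
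holds for every exchangeable $Q$, because $\pi(Q)\geq e^{-k}$. In this case take
$Q$ uniform on the strings with a single 1. As in the Introduction, an extension
to length $k+1$ could charge only constant strings, so there is none.
\qed

\section{Proof of the converse on general alphabets}

By Lemma~1, we need a law that is realised by a given $K_n$-free $k$-graph $H$ but
not by $K_n$. The law of a random edge of $H$ is not realised by $K_n$, but $H$
itself may fail to realise it when its edges are not all alike. The following
construction makes them alike without creating new cliques. Its two stages are
probabilistic versions of devices used for extending partial automorphisms: the
parity labels of Hubi\v{c}ka, Kone\v{c}n\'y and Ne\v{s}et\v{r}il~\cite{HKN}, and
the pigeonhole labels of Hodkinson and Otto~\cite{HO}.

\medskip
\noindent
{\bf Lemma 4.}
Let $H=(V,E)$ be a $k$-graph with at least one edge. There are a finite alphabet
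$A$ and an exchangeable p.m.f.\ $Q_H$ on $A^k$ such that $H$ realises $Q_H$, and
every covering $k$-graph that realises $Q_H$ is isomorphic to a subgraph of $H$.
In particular, $\pi(Q_H)=\lambda(H)$.

\medskip
\noindent
{\sc Proof.}
Let $\sigma$ be a uniformly random permutation of $V$. Given $\sigma$, and
independently for each $k$-element set $f\subset V$, choose bits
$(b_{u,f})_{u\in f}$ uniformly at random, subject to their sum being odd if
$\sigma^{-1}(f)\in E$ and even otherwise. Put,
$$Y_v=\big(\sigma(v),\,(b_{\sigma(v),f})_{f\ni\sigma(v)}\big),\qquad v\in V.$$
Let $\Sigma$ be the finite set of values that the $Y_v$ take with positive
probability, and refer to the first component of an element of $\Sigma$ as its
{\em name}. Call $k$ elements of $\Sigma$ {\em odd} if their names form a
$k$-element set $f$ and the $k$ bits they carry for $f$ have odd sum.
By construction, for every outcome and every $k$-element set $e\subset V$,
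\begin{equation}
\label{eq:odd}
(Y_v)_{v\in e}\mbox{ is odd if and only if }e\in E.
\end{equation}

The law of $(Y_{v_1},\ldots,Y_{v_k})$ is the same for every ordered edge
$(v_1,\ldots,v_k)$. Indeed, the names are uniform among the $k$-tuples of distinct
vertices. Given $\sigma$, the bits carried for the set of these names are uniform
with odd sum. For any other $f$ at most $k-1$ of its bits are seen, so they are
independent fair bits.

Now let $\mathcal{Y}=\{Y_v:v\in V\}$, and call $U\subset\Sigma$ {\em forbidden} if
$\PP(U\subset\mathcal{Y})=0$. For such a set, $|U\cap\mathcal{Y}|\leq|U|-1$.
Given $(Y_v)$, and independently for each forbidden $U$, choose a uniformly random
injection $c_U:U\cap\mathcal{Y}\to\{1,\ldots,|U|-1\}$. Put,
$$X_v=\big(Y_v,\,(c_U(Y_v))_{U\ni Y_v}\big),$$
where $U$ runs over the forbidden sets containing $Y_v$. The $X_v$ take values in
a finite set $A$. The restriction of a uniform injection is a uniform injection,
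so the conditional law of $(X_{v_1},\ldots,X_{v_k})$ given $(Y_v)_{v\in V}$ is
determined by the values $(Y_{v_1},\ldots,Y_{v_k})$ alone. Hence
$(X_{v_1},\ldots,X_{v_k})$ has the same law $Q_H$ for every ordered edge.
This law is exchangeable, and $H$ realises it.

Suppose that a covering $k$-graph $G$ realises $Q_H$. Fix an outcome of the
realisation that has positive probability. It assigns a symbol $x_u\in A$ to each
vertex $u$ of $G$, so that every edge receives a $k$-tuple in the support of $Q_H$.
Let $y_u\in\Sigma$ be the first component of $x_u$. Any two vertices of $G$ share
an edge, so the $y_u$ are distinct. Let $U$ be the set of all of them.

If $U$ were forbidden, each $x_u$ would carry a label for $U$ from
$\{1,\ldots,|U|-1\}$. These $|U|$ labels would be distinct, again because any two
vertices share an edge, and this is impossible. So $U\subset\mathcal{Y}$ for some
outcome of $(Y_v)$. For that outcome there is an injection $\phi$ from the vertices
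of $G$ to $V$ with $y_u=Y_{\phi(u)}$. On every edge of $G$ the $y_u$ are odd, so
by~(\ref{eq:odd}) $\phi$ maps edges of $G$ to edges of $H$.
The last assertion follows from fact~(a).
\qed

\noindent
{\sc Proof of Theorem 2.}
We first recall the standard identity,
\begin{equation}
\label{eq:lagr}
t_k(n)=\sup\{\lambda(H)\,:\,H\mbox{ contains no }K_n\}.
\end{equation}
Uniform weights on extremal $k$-graphs show that the supremum is at least $t_k(n)$.
Conversely, draw $N$ i.i.d.\ vertices of a $K_n$-free $H$ from an optimal $w$, and
let a $k$-element subset of $[N]$ be an edge when the corresponding vertices form
an edge of $H$. This $k$-graph is $K_n$-free and has $\lambda(H)\binom Nk$ edges
on average, so $\lambda(H)\leq t_k(n)$.

If $Q$ is not $n$-extendible, no $k$-graph that realises it contains $K_n$. Thus
$\pi(Q)\leq t_k(n)$, and Lemma~1 gives $\Delta_\infty(Q)\geq\log[1/t_k(n)]$.
In the other direction, let $H$ be $K_n$-free with at least one edge. Since $K_n$
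is covering, Lemma~4 shows that it does not realise $Q_H$, so $Q_H$ is not
$n$-extendible. By Lemmas~1 and~4, $\Delta_\infty(Q_H)=\log[1/\lambda(H)]$, and
taking the infimum over $H$ using~(\ref{eq:lagr}) completes the proof.
\qed

\noindent
{\bf Remarks. }
The argument of~\cite{GK} rests on the law $Q$ of the first $k$ of $n$ exchangeable
bits, conditional on exactly $\ell$ of the $n$ being 1s. For $0<\ell<n$, two of these
bits have correlation $-1/(n-1)$. Since the variance of a sum is nonnegative, a
covering $k$-graph that realises $Q$ has at most $n$ vertices. As $K_n$ realises
$Q$, facts (a) and (b) give,
$$\Delta_\infty(Q)=\log\frac{n^k}{(n)_k}.$$
So independent copies of any two-colour urn attain the alphabet-free
bound~(\ref{eq:direct}) in the limit. For fixed $k$, and binary laws whose longest
exchangeable extension has length $n$, the order of $\Delta_\infty$ therefore
ranges from $n^{-\lfloor k/2\rfloor}$, attained by the laws $R_d$, to $n^{-1}$,
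attained by urns.

The bounds~(\ref{eq:dominate}) and~(\ref{eq:test}) also show that
$\inf_\mu\|Q^{\otimes r}-M_{k,\mu}\|\to2(1-\pi(Q))$ as $r\to\infty$.
Both theorems thus have equivalent forms in total variation.

Finally, we note two limitations. No bound is given on the number of copies needed
to approach $\Delta_\infty(Q)$. For $k\geq3$ none can be uniform in $Q$, since the
example in the Introduction has $\Delta(Q^{\otimes r})\leq r\Delta(Q)\leq r\epsilon k$.
Also, the alphabets in Lemma~4 grow with $H$, while the proof of Theorem~1 uses the
structure of nonnegative polynomials in one variable. For a fixed alphabet with at
least three letters, our results place the threshold between constant multiples of
$n^{-(k-1)}$ and $n^{-\lfloor k/2\rfloor}$, and for $k\geq 3$ we have not determined
its order.

\end{document}
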